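# Minimax-Optimal Accumulated Designs for Estimating Main Effects in Black-Box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The main effects of an unknown function are usually estimated by evaluating a fitted surrogate near the data. Chang and Chang proposed A2D2E, which spends $2^p$ evaluations on each of $n$ observations in dimension $p$. It is pointwise consistent when the uniform error $\epsilon$ of the surrogate is negligible relative to the width of the design. We determine the best accuracy that any design can reach. If the partial derivatives have smoothness $\alpha>0$ and $N\gtrsim p\max(n,p)$ evaluations are allowed, the minimax error, averaged over the $p$ effect curves, is of order

$$
\frac1{\sqrt n}+\min\Big\{1,\frac{\epsilon}{\sqrt{p\min(p,\log N)}}\Big\}^{\alpha/(1+\alpha)} .
$$

The constants do not depend on $n,p,N,\epsilon$, and the dependence among features is arbitrary. We attain this rate, uniformly along the curves, with an estimator that does not know $\epsilon$. For estimators that are linear in the evaluations, such as A2D2E, the optimal denominator is only $\sqrt p$. For designs that move one feature at a time, such as ALE, it is $1$. Given a smoothness bound, we also obtain uniform almost sure consistency with no rate condition on the surrogate.

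## 1 Introduction

Main effect curves summarize how a prediction responds to each of its inputs. Partial dependence (PD) plots, accumulated local effects (ALE) [1] and DALE [11] compute them from a fitted model $\hat f$. When the curves are read as statements about the function $f$ that generated the data, one needs to know **how accurate the surrogate must be, and where and how often it must be evaluated.**

Chang and Chang [7] cast this task as a design problem. Their estimator, A2D2E, fits a plane to $\hat f$ on the $2^p$ vertices of a cube of width $\delta$ around each observation and accumulates the slopes. Their main result (Theorem 2 with Corollary 1) gives pointwise convergence to the ALE effect of $f\in C^2$, for fixed $p$, provided that $\|\hat f-f\|_\infty/\delta\to0$. It gives no finite-sample rate, and choosing $\delta$ requires knowledge of the surrogate error. It also leaves open whether the exponential number of evaluations is of any use.

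**Main contributions.** First, we introduce a multiscale estimator, M-A2D2E, which combines a blocked factorial design with a minimax fit (Sec. 2). Second, we strengthen the consistency theorem of [7] to uniform convergence under weaker hypotheses, and show that the new fit needs no rate condition (Theorem 1). Finally, we solve the design problem up to constants (Theorems 2 and 3). The minimax error is of order $n^{-1/2}+\min(1,\epsilon/D)^{\alpha/(1+\alpha)}$, with $D$ as follows.

| Class of estimators | Examples | $D$ |
|---|---|---|
| One feature moved at a time, any budget | PD, ALE, finite-difference DALE | $1$ |
| Linear in the evaluations, any budget | A2D2E | $\sqrt p$ |
| Arbitrary, $N$ evaluations | M-A2D2E | $\sqrt{p\min(p,\log N)}$ |

For example, take $\alpha=\epsilon=1$, $n\ge p$ and $p$ large. The worst-case error is of order $1$ for ALE and $p^{-1/4}$ for optimally tuned A2D2E. With the same budget as A2D2E, our estimator has error of order $p^{-1/2}$, which is optimal.

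### 1.1 Relation to Previous Works

Apley and Zhu [1] prove consistency of ALE for a fixed prediction function, and Gkolemis et al. [11] compute the bias and variance of DALE. Baniecki et al. [3] bound the change in an ALE curve by the uniform distance between the *derivatives* of two models, which $\|\hat f-f\|_\infty$ does not control. Heiß et al. [12] decompose the mean squared error of ALE into model and estimation components. To our knowledge, no earlier work gives minimax rates for main effects in terms of surrogate error, dimension and evaluation budget. Several of our tools come from other fields, and Appendix A credits them.

## 2 Proposed Method

**Notations.** Let $n,p\ge2$ and $\mathcal X=[0,1]^p$. The data $\mathcal D_n=\{(\mathbf x_i,y_i)\}_{i=1}^n$ are i.i.d., with $\mathbf x_i\sim P$. The response $y_i$ is $f(\mathbf x_i)$ plus independent noise with a fixed law, possibly zero. The surrogate $\hat f$ is a jointly measurable random function that may depend on $\mathcal D_n$ in any way, and $\epsilon_n=\sup_{\mathcal X}|\hat f-f|$. Random numbers drawn by an estimator are independent of $(\mathcal D_n,\hat f)$. The targets are the ALE main effects

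$$
g_d(t)=\int_0^t m_d(z)\,dz,\qquad m_d(z)=\mathbb E[\partial_df(X)\mid X_d=z],\qquad d\in[p].
$$

The method uses two smoothness parameters $\alpha,L>0$ (Definition 1). Put

$$
r=\lceil\alpha\rceil,\qquad \gamma=\frac{\alpha}{1+\alpha},\qquad A=2^rr^\alpha L,\qquad B=2^{r+1}.
$$

### 2.1 Effect Estimation as a Design Problem with a Budget

Partition $[0,1]$ into consecutive intervals $Z_1,\dots,Z_K$. Let $J(t)$ be the index of the bin containing $t$, and let $I_d^k=\{i:x_{i,d}\in Z_k\}$. As in [7], local slopes $\beta_1,\dots,\beta_n\in\mathbb R^p$ are averaged within bins and accumulated:

$$
G_d[\beta](t)=\sum_{i=1}^n w_{i,d}\,\beta_{i,d}\,\mathbf 1\{J(x_{i,d})\le J(t)\},\qquad w_{i,d}=\frac{|Z_k|}{|I_d^k|}\ \text{ for } i\in I_d^k .
$$

Empty bins contribute zero, and $\sum_iw_{i,d}\le1$. We write $G_d[\nabla f]$ when $\beta_i=\nabla f(\mathbf x_i)$.

Our lower bounds are not limited to estimators of this form. An estimator may use $\mathcal D_n$, random numbers, and finitely many evaluations of $\hat f$. We consider three classes.

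- $\mathfrak A_N$: at most $N$ evaluations in total, which may be chosen sequentially.
- $\mathfrak A_{\rm lin}$: $\hat g_d(t)=\lambda_{d,0}(t)+\sum_j\lambda_{d,j}(t)\hat f(\mathbf z_j)$, where the points and the square-integrable weights depend only on $\mathcal D_n$ and the random numbers.
- $\mathfrak A_{\rm axis}$: each evaluation point differs from some $\mathbf x_i$ in at most one coordinate.

### 2.2 M-A2D2E

**Local responses.** Fix $\mathbf x\in\mathcal X$ and $0<\delta\le1/(2r)$. Let $c_d=1$ if $x_d<r\delta/2$, let $c_d=-1$ if $x_d>1-r\delta/2$, and let $c_d=0$ otherwise. For $s\in[-1,1]^p$ define

$$
Y_{\mathbf x,\delta}(s)=\frac2\delta\sum_{l=1}^r\frac{\pi_l}{l}\,\hat f\Big(\mathbf x+l\delta\,\frac{s+c}2\Big),\qquad \pi_l=(-1)^{l-1}\binom rl. \tag{1}
$$

The shift $c$ keeps every point in $\mathcal X$. It can be dropped if, as in [7], the centred cubes already lie in the domain of $f$.

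**D-optimal pilot.** Call a list $S_0$ of sign vectors *orthogonal* if the averages of $s$ and $ss^\top$ over $S_0$ are $0$ and $I_p$. The full factorial is orthogonal. So are the rows formed by $p$ nonconstant columns of a Sylvester–Hadamard matrix, which gives $|S_0|\le2p$. Draw $\xi$ uniformly from $\{\pm1\}^p$, write $\odot$ for the coordinatewise product, and set

$$
\beta^{\rm LS}(\mathbf x,\delta)=\frac1{|S_0|}\sum_{s\in\xi\odot S_0}s\,Y_{\mathbf x,\delta}(s). \tag{2}
$$

For $r=1$, $c=0$ and the full factorial, this is the A2D2E slope.

**Blocked factorial design.** Given $q\in[p]$, split $[p]$ into $q$ nonempty blocks $Q_1,\dots,Q_q$ of size at most $b=\lceil p/q\rceil$. Note that $bq\le2p$. Put $M=64b$, and fix sign vectors $s^1,\dots,s^M$ such that

$$
\frac1M\sum_{h=1}^M|\langle s^h,v\rangle|\ge\frac14\|v\|_2\quad\text{for every $v$ supported in one block.} \tag{3}
$$

They exist by Lemma 3. For $\tau\in\{\pm1\}^q$, let $s^{h,\tau}$ be $s^h$ with its $l$-th block multiplied by $\tau_l$ for every $l$. The design consists of the $M2^q$ vectors $\xi\odot s^{h,\tau}$, with $\xi$ uniform on $\{\pm1\}^p$. Residuals are measured by the seminorm

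$$
\|y\|_S=\frac1M\sum_{h=1}^M\max_{\tau}\big|y(\xi\odot s^{h,\tau})\big|.
$$

**Multiscale minimax fit.** Let $\Lambda=\lceil(\log_2n)/(2\alpha)\rceil$, let $\delta_j=2^{-j}/r$ for $1\le j\le\Lambda$, and let

$$
T=\min\Big\{p,\sqrt{2p\log(2^{q+1}\Lambda n)}\Big\}.
$$

Define $\beta^{\rm MS}(\mathbf x)$ as the $v$-component of the least-norm minimizer, over $v\in[-1,1]^p$ and $\mu\in\mathbb R^\Lambda$, of

$$
\max_{j\le\Lambda}\ \delta_j\Big(\big\|Y_{\mathbf x,\delta_j}-\mu_j-\langle v,\cdot\rangle\big\|_S-AT\delta_j^\alpha\Big). \tag{4}
$$

The objective is continuous, convex, and coercive in $\mu$, so this minimizer exists. The fit selects the slope that explains all scales with the least surrogate error. It does not use $\epsilon_n$.

**Aggregation and accumulation.** The fit (4) is too expensive to apply at every observation. We apply it to a small random subsample and use the result to correct the pilot.

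> **Algorithm 1 (M-A2D2E).** Input: $\hat f$, $\mathcal D_n$, budget $N$, and $(\alpha,L)$.
>
> 1. Use $K=\lceil\sqrt n\rceil$ bins of equal width. Set
> $$q=\min\Big\{p,\Big\lceil\frac\gamma4\log_2\frac Np\Big\rceil\Big\},\qquad \nu=q\lceil n^{1-\gamma}\rceil,\qquad \delta_0=\frac{n^{-(1-\gamma)/2}}{2r}.$$
> 2. For every $i$, compute $\beta_i^{\rm LS}=\beta^{\rm LS}(\mathbf x_i,\delta_0)$ with $|S_0|\le2p$.
> 3. Draw $i_1,\dots,i_\nu$ independently and uniformly from $[n]$. Compute $\beta_i^{\rm MS}=\beta^{\rm MS}(\mathbf x_i)$ for each index drawn.
> 4. Set $\hat\beta_i=\beta_i^{\rm LS}+\frac n\nu\,\#\{j:i_j=i\}\,(\beta_i^{\rm MS}-\beta_i^{\rm LS})$.
> 5. For every $d$, return $\hat g_d=G_d[\hat\beta]$, truncated to $[-1,1]$.

## 3 Theoretical Results

The results come in two parts. We first treat consistency in fixed dimension, which is the setting of [7]. We then let all parameters vary and determine the minimax error.

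**Definition 1 (Smoothness class).** The class $\mathcal F(\alpha,L)$ consists of all $f\in C^r(\mathcal X)$ such that, for every $d$:

- $|\partial_df|\le1$;
- for all $\mathbf x\in\mathcal X$ and $\|u\|_\infty\le1$, the $(r-1)$-th derivative of $t\mapsto\partial_df(\mathbf x+tu)$ is Hölder with exponent $\alpha-r+1$ and constant $L$ on its domain.

Every $C^2$ function lies in $\mathcal F(1,L)$ after rescaling. The class also contains every additive function whose components satisfy these bounds, whatever the dimension. Its members can therefore have range of order $p$.

Let $\|g\|_\circ$ be the $L^2[0,1]$ norm of $g-\int_0^1g$. We use the continuous form of the overall root mean squared error of [7], and the larger overall uniform error:

$$
\mathrm{ORMSE}=\frac1p\sum_{d=1}^p\|\hat g_d-g_d\|_\circ\ \le\ \mathrm{OUE}=\frac1p\sum_{d=1}^p\|\hat g_d-g_d\|_\infty .
$$

**Theorem 1 (Uniform consistency).** *Fix $p$, and suppose each $X_d$ has an almost everywhere positive density on $[0,1]$. Use deterministic partitions with $K_n=o(n)$ bins and largest width tending to zero.*

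*(a) Let $f\in C^1(\mathcal X)$, $\delta=\delta(n)\to0$ and $\epsilon_n/\delta\to0$ a.s. For the slopes (2), with $r=1$ and any orthogonal $S_0$, we have $\max_d\|G_d[\beta^{\rm LS}]-g_d\|_\infty\to0$ a.s.*

*(b) Let $f\in\mathcal F(\alpha,L)$, and assume only that $\epsilon_n\to0$ a.s. If the fit (4) with $q=p$ is used at every observation, then $\max_d\|G_d[\beta^{\rm MS}]-g_d\|_\infty\to0$ a.s.*

*(c) Some prior restriction on $f$ is necessary in (b). Let $p=2$ and let $P$ be uniform on the diagonal. No estimator has $\mathrm{ORMSE}\to0$ in probability for every $f\in C^\infty(\mathcal X)$ and every surrogate sequence with $\epsilon_n\to0$.*

The proof is in Appendix B.2. Part (a) makes Corollary 1 of [7] uniform in $t$ and lowers $C^2$ to $C^1$. It also drops the continuity of $m_d$ and the link between $\delta$ and the bin width. The condition $K_n=o(n)$ is implicit in [7]: without it, the least likely bin is empty with non-vanishing probability, and its average is undefined. Part (b) removes the rate condition on the surrogate.

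For finite-sample rates we need a quantitative condition on the marginals. The dependence among features remains unrestricted.

**Assumption 1.** Each $X_d$ has a density $p_d\ge\rho$ on $[0,1]$ with total variation at most $V$, where $0<\rho\le1$ and $V\ge0$.

From now on, $C$, $C_0$ and the constants in $\asymp$ and $\gtrsim$ depend only on $(\alpha,L,\rho,V)$. For $\epsilon\ge0$ and a class $\mathfrak A$ of estimators, define

$$
\mathcal R(\mathfrak A)=\inf_{\hat g\in\mathfrak A}\ \sup_{f,P,\hat f}\ \mathbb E\,\mathrm{ORMSE},\qquad \psi(D)=n^{-1/2}+\min(1,\epsilon/D)^\gamma .
$$

The supremum is over $f\in\mathcal F(\alpha,L)$, laws $P$ satisfying Assumption 1, and surrogates with $\epsilon_n\le\epsilon$.

**Theorem 2 (Minimax rate).** *There is a constant $C_0$ with the following properties.*

*(a) Let $f\in\mathcal F(\alpha,L)$, let Assumption 1 hold, and let $N\ge C_0np$. Then Algorithm 1 makes at most $N$ evaluations, and*

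$$
\mathbb E\,\mathrm{OUE}\le C\Big(n^{-1/2}+\mathbb E\big[\min\{1,\epsilon_n/\sqrt{pq}\}^\gamma\big]\Big).
$$

*(b) For all $n,p\ge2$, $\epsilon\ge0$ and $N\ge C_0\,p\max(n,p)$,*

$$
\mathcal R(\mathfrak A_N)\asymp\psi\Big(\sqrt{p\min(p,\log N)}\Big).
$$

*The lower bound holds for every $N\ge2$.*

The proof (Appendix B.3) compares two effects of blocking. Blocking amplifies a slope error spread over many coordinates by $\sqrt q$, while the surrogate error is not amplified. Concentration on the cube shows that the nonlinear part of $f$ also grows by at most this factor, so the bias does not increase. The lower bound allows sequential evaluations, knowledge of $\epsilon$ and noiseless responses. Algorithm 1 uses none of these.

The next result shows that existing methods cannot reach this rate.

**Theorem 3 (Linear and one-at-a-time designs).** *For all $n,p\ge2$ and $\epsilon\ge0$,*

$$
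\mathcal R(\mathfrak A_{\rm lin})\asymp\psi(\sqrt p),\qquad \mathcal R(\mathfrak A_{\rm axis})\asymp\psi(1).
$$

*Both rates are attained in $\mathrm{OUE}$ with at most $2rnp$ evaluations. For $\alpha\le1$, A2D2E with the boundary shift and suitable $K,\delta$ also attains the first.*

The proof is in Appendix B.4. The theorem gives a worst-case counterpart to the empirical finding in [7] that the gain of A2D2E over ALE increases with $p$. It also shows that, under least squares, $2^p$ vertices give the same worst-case rate as a fraction with at most $2p$. Theorems 2 and 3 immediately give the exact requirement on the surrogate.

**Corollary 1 (Thresholds for joint consistency).** *Let $n\to\infty$, and let $p$, $\epsilon$ and $N\ge C_0p\max(n,p)$ vary arbitrarily with $n$. The minimax risk tends to zero if and only if*

- *$\epsilon=o(1)$, for $\mathfrak A_{\rm axis}$;*
- *$\epsilon=o(\sqrt p)$, for $\mathfrak A_{\rm lin}$;*
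- *$\epsilon=o\big(\sqrt{p\min(p,\log N)}\big)$, for $\mathfrak A_N$.*

*In particular, if $p\to\infty$ and $N=n2^p$, the last condition is $\epsilon=o(p)$.*

## 4 Conclusion

We determined how sample size, dimension, surrogate error and evaluation budget jointly limit main effect estimation. Moving all features at once raises the tolerable surrogate error by a factor $\sqrt p$. A nonlinear fit raises it by a further factor $\sqrt{\min(p,\log N)}$, and no estimator does better.

These are worst-case results over uniformly accurate surrogates, so a particular learner may permit smaller errors. The method assumes that $(\alpha,L)$ is known. We have not optimized its constants or tested it numerically. The exact rate for budgets below $C_0p\max(n,p)$ is not settled here.

## A Review of Related Slope Estimation Results

The trade-off between truncation error and bounded evaluation error is classical; see [4]. Formula (1) is Richardson extrapolation. Fractional designs for gradient estimation appear in [6], and random sign perturbations in [19].

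For a single exactly linear function, our local problem is close to database reconstruction. There, Dinur and Nissim [8] identified the error levels $\sqrt p$ and $p$ for polynomially and exponentially many queries, and used linear programming. Dwork and Yekhanin [9] used Hadamard queries. Logarithmic interpolation between the two levels is familiar from discrepancy theory [20], whose link to reconstruction is developed in [15]. The present problem adds a nonlinear function, an unknown error level, and a single budget shared by $n$ locations and $p$ curves.

Inequality (3) is an embedding of Kashin type [13]. Comparing scales against a known bias bound is in the spirit of Lepski [14], and Step 4 of Algorithm 1 is a two-level Monte Carlo correction [10]. Hiding a function inside the error band by concentration is a standard device for erroneous oracles [18, 16]. The product in Appendix B.4 is of the kind used by Salem and Zygmund [17]. Theorem 1(c) is an instance of Bakushinskii's obstruction [2].

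## B Technical Results

We use the following standard inequalities; see [5] for (T1)–(T3). The $\varsigma_j$ are independent uniform signs.

- **(T1)** Let $F$ be a function of independent variables that changes by at most $a_j$ when the $j$-th variable changes. Then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\sum a_j^2/8}$ for all real $\lambda$. Hence $\operatorname{Var}F\le\sum a_j^2/4$ and $\Pr(|F-\mathbb EF|>u)\le2e^{-2u^2/\sum a_j^2}$.
- **(T2)** For i.i.d. processes $U_j$, we have $\mathbb E\sup_t\sum_j(\mathbb EU_j(t)-U_j(t))\le2\mathbb E\sup_t\sum_j\varsigma_jU_j(t)$, and likewise with absolute values around both sums. For fixed functions $u_j$, we have $\mathbb E\sup_t\sum_j\varsigma_j|u_j(t)|\le\mathbb E\sup_t\sum_j\varsigma_ju_j(t)$.
- **(T3)** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **(T4)** (Doob) The expected largest absolute partial sum of independent centred variables is at most twice the standard deviation of their total.

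### B.1 Auxiliary Lemmas

In Lemmas 1, 2 and 4, $f\in\mathcal F(\alpha,L)$, and both $\mathbf x$ and $\hat f$ are fixed.

**Lemma 1 (Local expansion).** *Put $\kappa=A\delta^\alpha$. On $\{\pm1\}^p$,*

$$
Y_{\mathbf x,\delta}(s)=\mu+\langle\nabla f(\mathbf x),s\rangle+R(s)+\mathcal E(s),
$$

*where $\mu$ is constant, $|\mathcal E|\le B\epsilon_n/\delta$ and $|R|\le p\kappa$. For uniform $s$, we have $\mathbb ER^2\le p\kappa^2$ and $\mathbb Ee^{\lambda R}\le e^{\lambda^2p\kappa^2/2}$.*

*Proof.* Let $Y^0$ be (1) with $f$ in place of $\hat f$, and let $\mathcal E=Y_{\mathbf x,\delta}-Y^0$. The bound on $\mathcal E$ follows from $\sum_l|\pi_l|\le2^r$.

Put $u=(s+c)/2$, so that $\|u\|_\infty\le1$. On $[-1,1]^p$,

$$
\frac{\partial Y^0}{\partial s_d}=\sum_{l=1}^r\pi_l\,\partial_df(\mathbf x+l\delta u).
$$

Expand $t\mapsto\partial_df(\mathbf x+tu)$ at zero to degree $r-1$. The remainder is at most $Lt^\alpha$. Since $\sum_l\pi_l=1$ and $\sum_l\pi_ll^j=0$ for $1\le j<r$, we get $|\partial Y^0/\partial s_d-\partial_df(\mathbf x)|\le\kappa$.

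Let $R=Y^0-\langle\nabla f(\mathbf x),\cdot\rangle-\mu$, with $\mu$ chosen so that $R$ has mean zero on the vertices. Then $|R(s)-R(s')|\le\kappa\|s-s'\|_1$. Averaging over the vertices $s'$ gives $|R|\le p\kappa$. The other claims follow from (T1) with $a_j=2\kappa$. ∎

**Lemma 2 (Pilot slope).** *For every orthogonal $S_0$,*

$$
\Big(\frac1p\,\mathbb E_\xi\|\beta^{\rm LS}(\mathbf x,\delta)-\nabla f(\mathbf x)\|_2^2\Big)^{1/2}\le A\delta^\alpha+\frac{B\epsilon_n}{\delta\sqrt p}.
$$

*Proof.* The functions $1,s_1,\dots,s_p$ are orthonormal under the uniform law on $\xi\odot S_0$. By Bessel's inequality, the Euclidean error is at most the root mean square of $R+\mathcal E$ on this list. Each $\xi\odot s$ is uniform on $\{\pm1\}^p$, so the expected mean square of $R$ is at most $p\kappa^2$. Minkowski's inequality gives the claim. ∎

**Lemma 3 (Blocked design).** *Vectors satisfying (3) exist. For every $\xi$, $\mu\in\mathbb R$ and $v\in\mathbb R^p$,*

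$$
4\|\mu+\langle v,\cdot\rangle\|_S\ge\max\{\|v\|_2,\ \|v\|_1/\sqrt b\}.
$$

*Proof.* Let $s$ be uniform on $\{\pm1\}^b$ and let $v\in\mathbb R^b$ be a unit vector. Then $\mathbb E\langle s,v\rangle^2=1$ and $\mathbb E\langle s,v\rangle^4\le3$, so Hölder's inequality gives $\mathbb E|\langle s,v\rangle|\ge1/\sqrt3$. For $M$ independent copies of $s$, (T2) gives

$$
\mathbb E\sup_{\|v\|_2=1}\Big(\mathbb E|\langle s,v\rangle|-\frac1M\sum_h|\langle s^h,v\rangle|\Big)\le\frac2M\,\mathbb E\Big\|\sum_h\varsigma_hs^h\Big\|_2\le2\sqrt{b/M}=\frac14 .
$$

Since $1/\sqrt3-1/4>1/4$, some realization satisfies (3) on $\mathbb R^b$. Use it in every block, deleting coordinates in smaller blocks.

For real numbers $z_l$, we have $\max_\tau|\mu+\sum_l\tau_lz_l|=|\mu|+\sum_l|z_l|$. Multiplication by $\xi$ preserves the norm of each block, so (3) gives

$$
4\|\mu+\langle v,\cdot\rangle\|_S\ge\sum_{l=1}^q\|v_{Q_l}\|_2 .
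$$

This sum dominates both $\|v\|_2$ and $\|v\|_1/\sqrt b$. ∎

**Lemma 4 (Multiscale slope).** *Let $e=\beta^{\rm MS}(\mathbf x)-\nabla f(\mathbf x)$. With probability at least $1-1/n$ over $\xi$, and surely if $q=p$,*

$$
\max\{\|e\|_2,\ \|e\|_1/\sqrt b\}\le8\min_{j\le\Lambda}\big(AT\delta_j^\alpha+B\epsilon_n/\delta_j\big).
$$

*Proof.* Let $R_j$ and $\kappa_j$ be given by Lemma 1 at scale $\delta_j$. Let $\Omega$ be the event that $\|R_j\|_S\le\kappa_jT$ for all $j$. If $T=p$, which holds in particular when $q=p$, then $\Omega$ is certain. Otherwise, for $\lambda>0$, Jensen's inequality gives

$$
\mathbb Ee^{\lambda\|R_j\|_S}\le\frac1M\sum_h\sum_\tau\mathbb Ee^{\lambda|R_j(\xi\odot s^{h,\tau})|}\le2^{q+1}e^{\lambda^2p\kappa_j^2/2}.
$$

Hence $\Pr(\|R_j\|_S>\kappa_jT)\le2^{q+1}e^{-T^2/(2p)}=1/(\Lambda n)$, and $\Pr(\Omega)\ge1-1/n$.

On $\Omega$, the vector $\nabla f(\mathbf x)$ and the intercepts from Lemma 1 give (4) a value of at most $B\epsilon_n$. The minimizer therefore does too. At every scale $j$, both fits then have residual seminorm at most $AT\delta_j^\alpha+B\epsilon_n/\delta_j$. Their difference is affine with slope $e$ and has at most twice this seminorm. Apply Lemma 3. ∎

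**Lemma 5 (Aggregation).** *Let Assumption 1 hold, let $|\partial_df|\le1$, and use $K=\lceil\sqrt n\rceil$ bins of equal width. Then*

$$
\mathbb E\sum_iw_{i,d}^2\le\frac2{\rho n},\qquad \Pr\Big(\max_iw_{i,d}>\frac2{\rho n}\Big)\le\frac C{\sqrt n},\qquad \mathbb E\|G_d[\nabla f]-g_d\|_\infty\le\frac C{\sqrt n}.
$$

*Proof.* The count $n_k=|I_d^k|$ is binomial with success probability $P_k\ge\rho/K$. We have

$$
\mathbb E[\mathbf 1\{n_k>0\}/n_k]\le2\,\mathbb E(n_k+1)^{-1}\le2/(nP_k).
$$

The first bound follows because $\sum_iw_{i,d}^2=K^{-2}\sum_{k:n_k>0}1/n_k$. By (T3), the probability that some $n_k$ is below $\rho n/(2K)$ is at most $Ke^{-\rho n/(8K)}\le Cn^{-1/2}$. This gives the second bound.

Let $\bar m_k=\mathbb E[\partial_df(X)\mid X_d\in Z_k]$, and let $\tilde m_k$ be the corresponding sample mean, equal to zero on an empty bin. Given the bin labels of the observations, the variables $K^{-1}(\tilde m_k-\bar m_k)$ for nonempty bins are independent and centred. Their total variance is at most $\sum_iw_{i,d}^2$. By (T4), their largest absolute partial sum has mean at most $2\sqrt{2/(\rho n)}$. Empty bins contribute at most $\max_k\Pr(n_k=0)\le Cn^{-1/2}$ in mean.

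For the bias, $KP_k\ge\rho$ is the average of $p_d$ on $Z_k$, so

$$
\sum_k\Big|\frac{\bar m_k}K-\int_{Z_k}m_d\Big|=\sum_k\Big|\int_{Z_k}m_d\Big(\frac{p_d}{KP_k}-1\Big)\Big|\le\frac V{\rho K}.
$$

Replacing $t$ by the right endpoint of its bin costs at most $1/K$. Adding these four contributions gives the third bound. ∎

### B.2 Proof of Theorem 1

**Exact slopes.** We first show that $\|G_d[\nabla f]-g_d\|_\infty\to0$ a.s. By scaling, assume $|\partial_df|\le1$. Let $\tilde m$ and $\bar m$ be the step functions whose values are the sample and population bin means of $\partial_df$. With $\mathbb P_n$ the empirical law, define for $|\varphi|\le1$

$$
\Sigma(\varphi)=\sum_k\big|(\mathbb P_n-P)(\varphi\,\mathbf 1\{x_d\in Z_k\})\big|.
$$

By Cauchy–Schwarz, $\mathbb E\Sigma(\varphi)\le\sqrt{K_n/n}$. Changing one observation changes $\Sigma(\varphi)$ by at most $2/n$. Thus (T1) and the Borel–Cantelli lemma give $\Sigma(\varphi)\to0$ a.s. Since $|\tilde m|\le1$,

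$$
\int|\tilde m-\bar m|\,p_d\le\Sigma(1)+\Sigma(\partial_df)\to0\quad\text{a.s.}
$$

Bin averaging is a contraction on $L^1(p_d)$ and tends to the identity on continuous functions, which are dense. Hence $\int|\bar m-m_d|\,p_d\to0$. For every $\zeta>0$,

$$
\|G_d[\nabla f]-g_d\|_\infty\le\max_k|Z_k|+2\operatorname{Leb}\{p_d<\zeta\}+\zeta^{-1}\int|\tilde m-m_d|\,p_d .
$$

Let $n\to\infty$ and then $\zeta\to0$.

**Parts (a) and (b).** Since $\sum_iw_{i,d}\le1$, it suffices to show that the slope errors vanish uniformly in $i$.

For (a), let $\varpi$ be the modulus of continuity of $\nabla f$ in the maximum norm. The proof of Lemma 1 with $r=1$ applies with $\kappa=\varpi(\delta)$. Each coordinate of the slope error is therefore at most $p\varpi(\delta)+4\epsilon_n/\delta$, which tends to zero.

For (b), the bound of Lemma 4 holds surely at every observation. Since $\Lambda\to\infty$ and $\epsilon_n\to0$, its upper limit is at most $8Ap\delta_j^\alpha$ for every fixed $j$. It therefore tends to zero.

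**Part (c).** Let $f_k=k^{-1}\sin(k(x_1-x_2))$. Its first main effect is $g_1(t)=t$, and the data have the same law under $f_k$ as under $f=0$.

Suppose an estimator is consistent in the stated sense. Then there are integers $n_1<n_2<\cdots$ such that, given $\hat f=f_k$ and $n\ge n_k$, it has $\|\hat g_1-t\|_\circ\le1/10$ with probability at least $1/2$. Now take $f=0$, and $\hat f=f_k$ for $n_k\le n<n_{k+1}$. Then $\epsilon_n\to0$, but $\|\hat g_1\|_\circ\ge1/\sqrt{12}-1/10$ with probability at least $1/2$. This is a contradiction. ∎

### B.3 Proof of Theorem 2

#### Upper bound

The evaluations are counted in Appendix C. Condition on $(\mathcal D_n,\hat f)$, and write $\mathbb E'$ for the conditional expectation. Put

$$
\theta=\epsilon_n/\sqrt{pq},\qquad \eta=n^{-1/2}+\theta^\gamma .
$$

Since $|g_d|\le1$, truncation never increases the error and bounds it by $2$. We may therefore assume $\theta\le1$. For the analysis, define $\beta_i^{\rm MS}$ for every $i$ before the indices are drawn.

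**Accuracy of the multiscale slopes.** Either $q=p$ or $q\ge(\gamma/4)\log_2n$. In both cases $T\le C\sqrt{pq}$.

Let $\delta_*=\theta^{1/(1+\alpha)}/(2r)\le\delta_1$. If $\delta_*\ge\delta_\Lambda$, choose $j$ with $\delta_j\in[\delta_*,2\delta_*]$. Otherwise choose $j=\Lambda$, and use $\delta_\Lambda^\alpha\le n^{-1/2}$. In both cases $\delta_j^\alpha+\theta/\delta_j\le C\eta$, so the bound of Lemma 4 is at most $C\sqrt{pq}\,\eta$.

When that bound fails, each coordinate of $e_i=\beta_i^{\rm MS}-\nabla f(\mathbf x_i)$ is still at most $2$ in absolute value. Using $bq\le2p$, we obtain

$$
\frac1p\,\mathbb E'\|e_i\|_1\le C\eta,\qquad \frac1p\,\mathbb E'\|e_i\|_2^2\le Cq\eta^2. \tag{5}
$$

Let $\mathcal G=\{d:\max_iw_{i,d}\le2/(\rho n)\}$. By Lemma 5, coordinates outside $\mathcal G$ contribute at most $Cn^{-1/2}$ to $\mathbb E\,\mathrm{OUE}$. For $d\in\mathcal G$,

$$
\|\hat g_d-g_d\|_\infty\le\underbrace{\|G_d[\nabla f]-g_d\|_\infty}_{\text{Term 1}}+\underbrace{\|G_d[e]\|_\infty}_{\text{Term 2}}+\underbrace{\|G_d[\hat\beta]-G_d[\beta^{\rm MS}]\|_\infty}_{\text{Term 3}} .
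$$

**Term 1: statistical error.** Its unconditional mean is at most $Cn^{-1/2}$, by Lemma 5.

**Term 2: slope error.** By (5),

$$
\frac1p\sum_{d\in\mathcal G}\mathbb E'\|G_d[e]\|_\infty\le\frac2{\rho np}\sum_i\mathbb E'\|e_i\|_1\le C\eta .
$$

**Term 3: subsampling error.** Put $\Delta_i=\beta_i^{\rm MS}-\beta_i^{\rm LS}$ and

$$
U_j(t)=n\,w_{i_j,d}\,\Delta_{i_j,d}\,\mathbf 1\{J(x_{i_j,d})\le J(t)\}.
$$

Given all the slopes, the $U_j$ are i.i.d., and $G_d[\hat\beta]-G_d[\beta^{\rm MS}]=\nu^{-1}\sum_j(U_j-\mathbb EU_j)$. Apply (T2). After the sampled indices are sorted by bin, the symmetrized process takes its values among the partial sums of independent centred variables. By (T4), the mean of Term 3 given the slopes is at most

$$
\frac8{\rho\sqrt\nu}\Big(\frac1n\sum_i\Delta_{i,d}^2\Big)^{1/2}.
$$

Sum over $d\in\mathcal G$, divide by $p$, and apply Jensen's inequality, Lemma 2 and (5). The contribution of Term 3 is at most

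$$
\frac8{\rho\sqrt\nu}\Big(\frac1{np}\sum_i\mathbb E'\|\Delta_i\|_2^2\Big)^{1/2}\le\frac C{\sqrt\nu}\Big(\sqrt q\,\eta+\delta_0^\alpha+\frac{\sqrt q\,\theta}{\delta_0}\Big)\le C\big(\eta+n^{-1/2}+\theta\big).
$$

The last step uses $\nu\ge qn^{1-\gamma}$ and $\delta_0^\alpha\le n^{-\gamma/2}$. Since $\theta\le\theta^\gamma$, taking expectations proves (a).

If also $N\ge p^2$, then $\log(N/p)\ge\frac12\log N$, and so $q\asymp\min(p,\log N)$. This gives the upper bound in (b).

#### Lower bound

We bound the risk below by each of the two terms separately. Put $k=\lfloor p/2\rfloor\ge p/3$ and $L_0=\min(1,L/2)$. All laws below have uniform marginals, so they satisfy Assumption 1.

**The sampling term.** Take $\hat f=f=L_0\sum_{j\le k}x_{2j-1}x_{2j}$, which lies in $\mathcal F(\alpha,L)$. Under $P_\vartheta$, let all odd coordinates equal $U$ and all even coordinates equal $W$, where $(U,W)$ has density $1+\vartheta(2u-1)(2w-1)$ on $[0,1]^2$. For $j\le k$,

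$$
g_{2j-1}(t)=L_0\big(t/2+\vartheta(t^2-t)/6\big).
$$

The targets for $\vartheta=0$ and $\vartheta=n^{-1/2}$ are thus separated by $\gtrsim n^{-1/2}$ in the pseudometric ORMSE. The two data laws have $\chi^2$-divergence $(1+1/(9n))^n-1<1/4$, so their total variation distance is at most $1/4$. By the triangle inequality, the two risks of any estimator sum to at least $3/4$ of the separation. Hence the risk is $\gtrsim n^{-1/2}$ in all three classes of estimators.

**A hard family.** Let $\epsilon>0$ and $D\ge1$, and put $\theta=\min(1,\epsilon/D)$. Let $\omega$ be the least multiple of $2\pi$ with $\omega\ge\theta^{-1/(1+\alpha)}$, so that $\omega\le8\theta^{-1/(1+\alpha)}$. Put $a=L_0(2\omega)^{-\alpha}$ and $H=a/\omega$. Then

$$
a\gtrsim\theta^\gamma,\qquad HD\le\epsilon. \tag{6}
$$

For $\sigma\in\{\pm1\}^k$ define

$$
f_\sigma=\sum_{j\le k}\sigma_j\phi_j,\qquad \phi_j(\mathbf x)=H\sin\big(\omega(x_{2j-1}-x_{2j})\big).
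$$

We have $|\partial_df_\sigma|\le a\le1$. Along a direction with $\|u\|_\infty\le1$, the $(r-1)$-th derivative of $\partial_df_\sigma$ changes over a step $t$ by at most

$$
a(2\omega)^{r-1}\min(2,2\omega|t|)\le2a(2\omega)^\alpha|t|^{\alpha-r+1}\le L|t|^{\alpha-r+1}.
$$

So $f_\sigma\in\mathcal F(\alpha,L)$.

Let $P$ be uniform on the diagonal $x_1=\dots=x_p$. Every $f_\sigma$ vanishes there, so the law of $\mathcal D_n$ does not depend on $\sigma$. However, $g_{2j-1}(t)=\sigma_jat$.

The functional $\ell(g)=12\int_0^1(t-\frac12)g(t)\,dt$ satisfies $\ell(g_{2j-1})=\sigma_ja$ and $|\ell(g)|\le\sqrt{12}\,\|g\|_\circ$. Writing $\ell_j=\ell(\hat g_{2j-1})$, we get

$$
\mathrm{ORMSE}\ge\frac1{p\sqrt{12}}\sum_{j\le k}|a-\sigma_j\ell_j|. \tag{7}
$$

**The surrogate term.** Take $D=\min\{p,\sqrt{p\log(8N)}\}$ and

$$
\hat f_\sigma=\operatorname{sign}(f_\sigma)\,(|f_\sigma|-\epsilon)_+, \tag{8}
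$$

which is within $\epsilon$ of $f_\sigma$. Draw $\sigma$ uniformly, and fix the data and the estimator's random numbers. Run the estimator with every evaluation answered by zero. This run produces at most $N$ points $\mathbf z_i$ and outputs $\ell_j^0$, none of which depends on $\sigma$.

The real run is identical unless $|f_\sigma(\mathbf z_i)|>\epsilon$ for some $i$. If $D=p$, this is impossible, because $|f_\sigma|\le kH\le\epsilon$. Otherwise, by (T1) and (6), it has probability at most

$$
2N\exp\big(-\epsilon^2/(2kH^2)\big)\le1/4 .
$$

Since $\Pr(\sigma_j\ell_j^0\le0)\ge1/2$, we conclude that $\Pr(\sigma_j\ell_j\le0)\ge1/4$. By (7), the average risk is at least $a/(12\sqrt{12})\gtrsim\theta^\gamma$. Finally, $D\le2\sqrt{p\min(p,\log N)}$ for $N\ge2$, which completes the proof. ∎

**Remark.** Perfect correlation is used here only to make the responses uninformative. Consider estimators that do not read the $y_i$, as is the case for PD, ALE, DALE and A2D2E. For these, one may instead take independent pairs $(X_{2j-1},X_{2j})$ with density $1+\frac12\cos(\omega(u-w))$. Then $g_{2j-1}(t)=\sigma_jat/4$, and the same proof applies.

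### B.4 Proof of Theorem 3

**Lower bounds.** The sampling term was proved above. For the other term we use the same hard family and the diagonal law $P$.

For $\mathfrak A_{\rm axis}$, take $D=1$ and the surrogate (8). At every allowed point, at most one $\phi_j$ is nonzero. Thus $|f_\sigma|\le H\le\epsilon$, and the answer is zero. The output is independent of $\sigma$, so (7) gives an average risk $\gtrsim a$.

For $\mathfrak A_{\rm lin}$, take $D=2\sqrt p$ and, with $\mathrm i^2=-1$,

$$
\hat f_\sigma=f_\sigma-H\sqrt k\ \operatorname{Im}\prod_{j\le k}\Big(1+\frac{\mathrm i\,\sigma_j\phi_j}{H\sqrt k}\Big).
$$

The product has modulus at most $(1+1/k)^{k/2}<2$, so $\|\hat f_\sigma-f_\sigma\|_\infty\le2H\sqrt k\le\epsilon$. Expanding the product gives

$$
\mathbb E_\sigma[\sigma_j\hat f_\sigma(\mathbf z)]=\phi_j(\mathbf z)-\phi_j(\mathbf z)=0\qquad\text{for every }\mathbf z.
$$

Given the data and random numbers, $\ell_j$ is an affine function of such evaluations, with points and coefficients that do not depend on $\sigma$. Hence $\mathbb E_\sigma[\sigma_j\ell_j]=0$, and so $\mathbb E_\sigma|a-\sigma_j\ell_j|\ge a$. Now apply (6) and (7).

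**Upper bounds.** Let $\theta=\epsilon/\sqrt p$ in the linear case and $\theta=\epsilon$ in the one-at-a-time case. If $\theta>1$, output zero, which has error at most $1$. Otherwise use the bins of Lemma 5 and

$$
\delta=\frac1{2r}\max\{\theta^{1/(1+\alpha)},\,n^{-1/(2\alpha)}\}.
$$

In the linear case, use the slopes (2) with any orthogonal $S_0$. For $\alpha\le1$ this includes A2D2E. In the one-at-a-time case, apply (2) in dimension one along each coordinate line through $\mathbf x_i$. Lemmas 1 and 2 hold in dimension one with the same proofs.

In both cases, Lemma 2 shows that the slope errors satisfy

$$
\big(\mathbb E\|e_i\|_2^2/p\big)^{1/2}\le A\delta^\alpha+B\theta/\delta\le C(n^{-1/2}+\theta^\gamma).
$$

By Cauchy–Schwarz and Lemma 5,

$$
\frac1p\sum_d\mathbb E\|G_d[e]\|_\infty\le\Big(\frac1p\sum_{d,i}\mathbb Ew_{i,d}^2\Big)^{1/2}\Big(\frac1p\sum_i\mathbb E\|e_i\|_2^2\Big)^{1/2}\le C(n^{-1/2}+\theta^\gamma).
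$$

Adding the last bound of Lemma 5 gives the rates. The Hadamard fraction and the coordinate lines each need at most $2rp$ evaluations per observation. ∎

## C Computational Complexity

The pilot in Algorithm 1 makes at most $2rnp$ evaluations. We have $\nu\le2qn^{1-\gamma}$, $bq\le2p$ and $2^q\le2(N/p)^{\gamma/4}$. The correction therefore makes at most

$$
\nu\,\Lambda\,r\,M\,2^q\le512\,r\,p\,\Lambda\,n^{1-\gamma}(N/p)^{\gamma/4}\le Cp\,(N/p)^{1-\gamma/2}
$$

evaluations, where the last step uses $\Lambda\le Cn^{\gamma/4}$ and $n\le N/p$. If $N\ge C_0np$ with $C_0$ large enough, each of the two counts is at most $N/2$. This is the budget claim of Theorem 2(a).

The same evaluations serve all $p$ curves, and all locations are chosen before any value of $\hat f$ is seen. The minimization in (4) is a linear program with $O(N)$ variables and constraints. The vectors in (3) depend only on $(p,q)$. Lemma 3 proves their existence by a probabilistic argument, and when $q=p$ any sign vectors satisfy (3).
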